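# Divide, but Not All at Once: The Round Complexity of Unveiling the Pareto Front

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decomposition methods such as Iterated Pareto Referent Optimisation (IPRO) learn a Pareto front by solving single-objective problems one after another. We determine the cost of solving them concurrently, in $T$ rounds. With $d$ objectives, tolerance $1/k$ and a front of $N$ points, $N(k^{d-1}/N)^{1/T}$ calls are necessary and sufficient when every monotone scalarisation is allowed, up to factors polynomial in $d$, $T$ and $\log N$. IPRO's constrained Pareto oracle is strictly weaker. For fixed $d$ and $T$, we determine its cost up to a constant factor, for all but $T-1$ growth exponents of the size of the front. This cost ranges from $k^{d/T}(\log k)^{(d-1)(1-1/T)}$ on bounded fronts to $k^{(d-1)/(1-d^{-T})}$ in the worst case. Matching the sequential worst-case cost takes $(1+o(1))\log_d\log k$ rounds with this oracle, and one round with a Chebyshev oracle.

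**Keywords:** Multi-objective; Pareto front; Oracle complexity; Lower bounds

## 1 Introduction

An agent that manages a battery must balance revenue, wear and reliability, and its operator may only decide on priorities after seeing the options. Multi-objective reinforcement learning therefore computes a Pareto front of policies. Decomposition methods do so by passing single-objective problems to an oracle. IPRO, introduced by Röpke et al. [1], applies this approach to general policy classes, including deterministic policies, whose fronts need not be convex.

Each call in IPRO is a training run that depends on the previous answers. Röpke et al. name two next steps: learning several policies concurrently, and finding other oracle implementations. We ask how far these steps can go. If the calls must be issued in $T$ batches, how many are needed, and how much does the oracle matter?

**Contributions.** We prove lower bounds for randomised algorithms and match them by random sampling. Below, the tolerance is $1/k$ and $N$ counts the points of the front at that resolution. The size $C$ also counts its inner corners, so it reflects the cost of sequential search. All rows but the first treat $d$ and $T$ as fixed. The lower bounds require $N$ or $C$ to exceed a threshold independent of $k$, since very small fronts can be found sequentially within $T$ rounds.

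| Oracle | Instances | Calls in $T$ rounds | Tight up to |
|---|---|---|---|
| Monotone | $N$ points | $N(k^{d-1}/N)^{1/T}$ | $\mathrm{poly}(d,T,\log N)$ |
| Chebyshev | size $C$ | $C(k^{d-1}/C)^{1/T}$ | $O(\log^{d-2}k)$ |
| Pareto | bounded size | $k^{d/T}(\log k)^{(d-1)(1-1/T)}$ | a constant |
| Pareto | size $k^\gamma$ | see Theorem 5.5 | a constant, for all but $T-1$ values of $\gamma$ |
| Pareto | all | $k^{(d-1)/(1-d^{-T})}$ | a constant |

The first row limits every black-box method based on monotone scalarisation. The others separate two oracle implementations proposed in [1]. With two objectives and two rounds, for example, a front of bounded size costs $\Theta(\sqrt k)$ Chebyshev calls but $\Theta(k\sqrt{\log k})$ constrained calls.

## 2 Related work

Papadimitriou and Yannakakis [2] approximate a front in one round by querying a full grid. Legriel et al. [3] choose queries adaptively. For two objectives, Diakonikolas and Yannakakis [4] use a number of adaptive calls linear in the size of the smallest approximation. For exact enumeration, $N+1$ subproblems of growing complexity suffice [5]. With orthant constraints, $O(N)$ calls suffice for $d\le3$ [6] and $O(N^{\lfloor d/2\rfloor})$ in general [7]. Ehlers [8] bounds the number of feasibility queries in terms of the front and its corners. Parallel solvers have been developed for integer [9] and convex [10] problems. We know of no earlier trade-off between rounds and calls for Pareto fronts.

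Round complexity has a long history elsewhere [11, 12]. Doubly logarithmic round counts also appear in batched bandits [13], including versions with successively refined bins [14]. Our algorithms use the sample-and-discard principle of Clarkson [15], and one of them simulates random counterexamples, as studied by Angluin and Dohrn [16]. The factor $\log^{d-1}k$ has the same origin as the expected number of maxima of a random point set [17].

## 3 Preliminaries

**Pareto dominance.** We write $v\preceq v'$ when $v_j\le v'_j$ for all $j$. We consider a multi-objective Markov decision process (MOMDP) and a policy class whose expected returns form a non-empty compact subset of $[0,1]^d$, with $d\ge2$. The tolerance is $\tau=1/k$, where $k\ge2$ is a power of two. A set of policies is a *$\tau$-front* if every achievable $v$ satisfies $v\preceq v'+\tau\mathbf 1$ for the return $v'$ of one of them. Throughout, $[a]=\{1,\dots,a\}$ and $\log$ has base two.

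**Size of a front.** Let $G=\{0,\dots,k-1\}^d$. The *cell* of $v$ is the greatest $z\in G$ with $z/k\preceq v$. The *dominated set* $D\subseteq G$ contains all points below or equal to the cell of some policy. Its *corners* are the minimal points of $G\setminus D$, and its *size* is its number of maxima plus its number of corners. We use $N$ for a bound on the number of maxima and $C$ for a bound on the size. Policies whose cells include all maxima of $D$ form a $\tau$-front.

**Oracles.** We compare three oracles.

- The *monotone oracle* receives any non-decreasing $f:[0,1]^d\to\mathbb R$ and returns a policy whose expected return maximises $f$.
- The *Chebyshev oracle* does so for $f(v)=\min_j(v_j-r_j)$, given a referent $r$.
- A *Pareto oracle* receives a threshold $\theta$. It returns a Pareto optimal policy with $v\succeq\theta$, or reports that none exists.

The last is the approximate Pareto oracle of [1] with referent $\theta-\tau\mathbf 1$. Its constrained MDP implementation in [1] maximises $\sum_jv_j$ subject to $v\succeq\theta$. We call this the *constrained oracle*. Our upper bounds for Pareto oracles hold for every implementation, and our lower bounds hold for this one.

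**Problem setup.** A *$T$-round algorithm* issues $T$ batches of calls, each depending only on earlier batches and on its own random choices. It knows $d$, $k$ and the bound $N$ or $C$. It sees only the expected returns of the oracle's answers and may output only policies that the oracle returned. It must produce a $\tau$-front with probability at least $2/3$. Its *cost* is the maximum total number of calls.

Röpke et al. use the stronger requirement $\|v-v'\|_\infty\le\tau$ for every Pareto optimal $v$. They state that IPRO meets it in $k^d-(k-1)^d$ iterations [1, Theorem 4.3]. That statement cannot hold in general, which is why we use the additive form of the one-sided definition in [2].

**Proposition 3.1.** *For $d\ge3$ and $\tau<1/2$, no algorithm meets the two-sided requirement with a number of constrained oracle calls bounded in terms of $d$ and $\tau$.*

Our lower bounds apply to both definitions. Complete proofs of all results are in the appendices.

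## 4 Concurrent referent sampling

### 4.1 Algorithm overview

A point of $G$ is *resolved* if it lies below or at the cell of a returned policy, or above or at a point that a call has shown to be outside $D$. IPRO queries minimal unresolved points one at a time. When returns lie on the grid, this takes one call per maximum and one per corner. Concurrent calls should instead be spread over the whole unresolved region.

**Items.** A Pareto oracle call with threshold $z/k$ resolves $z$. A Chebyshev call resolves an entire *diagonal* $G\cap(z+\mathbb Z\mathbf 1)$, by taking its lowest point divided by $k$ as the referent. We refer to points and diagonals, respectively, as *items*.

**Algorithm 1.**

1. In each round $t<T$, draw $q_t$ unresolved items independently and uniformly, and call the oracle on them.
2. In round $T$, call the oracle on every item that is still unresolved.
3. Output all returned policies.

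There are exactly $k^d-(k-1)^d\le dk^{d-1}$ diagonals. Thus the Chebyshev oracle obtains a $\tau$-front in a single round with the number of calls stated in [1].

**Arbitrary scalarisations.** The monotone oracle can avoid paying for corners. We give the lines of $G$ parallel to the last axis random priorities, and ask for the best improvement on the highest-priority line that can be improved. One call then samples uniformly from the lines on which the current front is wrong, although we do not know which lines these are.

### 4.2 Upper bounding the number of calls

Let $H=1+\ln k$ and $\sigma_s=1+d^{-1}+\dots+d^{-(s-1)}$. Define

$$
\Phi_T(k,n)=\min_{s\in[T]}\left(k^d\,n^{T-s}\right)^{1/(\sigma_s+T-s)}. \tag{1}
$$

**Theorem 4.1.** *There are $T$-round algorithms with the following costs, where the implied constants are absolute.*

*(a) With the monotone oracle and $N\le k^{d-1}$: $O\big(TN\,(k^{d-1}\ln(6N)/N)^{1/T}\big)$.*

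*(b) With the Chebyshev oracle: $O\big(dT\,(k^{d-1}(CH^{d-2})^{T-1})^{1/T}\big)$.*

*(c) With a Pareto oracle: $O\big((T+d^2)\,\Phi_T(k,CH^{d-1})\big)$.*

*(d) With a Pareto oracle and no bound on the size: $O\big(T+d^2k^{(d-1)/(1-d^{-T})}\big)$.*

*Proof sketch.* Sampled points shrink the unresolved region for two reasons. A surviving point is likely to be close to the boundary of $D$. It is also likely to span a small box with a maximum or a corner. The first effect is stronger in early rounds and the second in later ones. The index $s$ in (1) is the round at which they trade places. ∎

## 5 Lower bounds

All hard instances are one-step MOMDPs with deterministic policies. They hide Pareto optimal points in nested boxes, so that a round typically advances by only one stage of nesting.

### 5.1 Arbitrary scalarisations

**Theorem 5.1.** *Let $5dT\le N\le k^{d-1}$. With the monotone oracle, every $T$-round algorithm for instances of size at most $N$ has cost at least*

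$$
\frac{N}{1600\,d^3T^2}\left(\frac{k^{d-1}}{N}\right)^{1/T}.
$$

*Proof sketch.* Each box has many incomparable candidates for its child. A monotone function can reach into the child only if that child is its favourite candidate. One function could still try a candidate in every box simultaneously. To prevent this, we occasionally make the top of a box achievable. Such a point masks all boxes that the function ranks lower. ∎

Since these instances have small size as well as few maxima, the bound matches both (a) and (b) of Theorem 4.1. It also determines how many rounds are needed to keep the cost close to $N$, even when $d$ grows.

**Corollary 5.2.** *Let $L=(d-1)\log k$ and $5dL\le N\le2^{L/2}$. With the monotone oracle, cost $O(NL^2)$ is attainable in $\lceil L/\log L\rceil$ rounds, and cost $NL^{O(1)}$ requires $\Omega(L/\log L)$ rounds.*

### 5.2 Pareto oracle

**Theorem 5.3.** *For each $d$ there is a constant $A$ such that the following holds whenever $A^T\le C\le k^{d-1}$. With the constrained oracle, every $T$-round algorithm for instances of size at most $C$ has cost at least $A^{-T}\Phi_T(k,C)$.*

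*Proof sketch.* We surround each box with points of larger total reward, so that a call can return a point of the box only if its threshold lies inside it. Early stages multiply the boxes until the size budget is spent. Later stages shrink each box at a random position. ∎

**Corollary 5.4.** *Fix $d$ and use the constrained oracle on instances of unrestricted size. For fixed $T$, the optimal cost is $\Theta(k^{(d-1)/(1-d^{-T})})$. Cost $O(k^{d-1})$ is attainable in $\lceil\log_d\log k\rceil$ rounds, while cost $k^{d-1}(\log k)^{O(1)}$ requires $\log_d\log k-O(\log\log\log k)$ rounds.*

### 5.3 Matching the logarithmic factors

Theorems 4.1(c) and 5.3 differ by $H^{d-1}$ in the second argument of $\Phi_T$. This factor is unavoidable. For $C=k^\gamma$, the $s$-th term of (1) has exponent

$$
e_s(\gamma)=\frac{d+\gamma(T-s)}{\sigma_s+T-s}.
$$

Call $\gamma\in[0,d-1]$ *regular* if a unique $s$ minimises $e_s(\gamma)$. These $T$ lines have distinct slopes, so at most $T-1$ values are not regular. Both $0$ and $d-1$ are regular, with minimisers $1$ and $T$ respectively.

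**Theorem 5.5.** *Fix $d$, $T$ and a regular $\gamma$. Let $C=\Theta(k^\gamma)$ lie between a sufficiently large constant and $k^{d-1}$. With the constrained oracle, the optimal cost of a $T$-round algorithm for instances of size at most $C$ is*

$$
\Theta\big(\Phi_T(k,\,C\log^{d-1}k)\big).
$$

*For $\gamma=0$, this is $\Theta\big(k^{d/T}(\log k)^{(d-1)(1-1/T)}\big)$.*

*Proof sketch.* Calls that miss a box reveal its lower corner but say little about its shape. There are $\Theta(\log^{d-1}k)$ dyadic shapes of equal volume whose upper parts are disjoint. The next round has to search all of them. ∎

## 6 Conclusion

We determined how the number of oracle calls grows when a Pareto front must be learned in few rounds. No choice of monotone scalarisation avoids this growth on small fronts. For the constrained oracle and fixed $d$ and $T$, uniform sampling of unresolved referents is optimal up to a constant factor at every regular size exponent.

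Our bounds count oracle calls, so they do not limit methods that share environment samples or inspect a learned model. The scalarisations in Theorem 4.1(a) may be hard to optimise. Logarithmic gaps remain at the non-regular exponents, for the monotone oracle, and for the Chebyshev oracle when $d\ge3$.

## References

[1] W. Röpke, M. Reymond, P. Mannion, D. M. Roijers, A. Nowé and R. Rădulescu. Divide and conquer: Provably unveiling the Pareto front with multi-objective reinforcement learning. *AAMAS*, 2025. arXiv:2402.07182.

[2] C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of Web sources. *FOCS*, 2000.

[3] J. Legriel, C. Le Guernic, S. Cotton and O. Maler. Approximating the Pareto front of multi-criteria optimization problems. *TACAS*, 2010.

[4] I. Diakonikolas and M. Yannakakis. Small approximate Pareto sets for bi-objective shortest paths and other problems. *SIAM J. Comput.*, 2009.

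[5] J. Sylva and A. Crema. A method for finding the set of non-dominated vectors for multiple objective integer linear programs. *Eur. J. Oper. Res.*, 2004.

[6] K. Dächert and K. Klamroth. A linear bound on the number of scalarizations needed to solve discrete tricriteria optimization problems. *J. Global Optim.*, 2015.

[7] K. Klamroth, R. Lacour and D. Vanderpooten. On the representation of the search region in multi-objective optimization. *Eur. J. Oper. Res.*, 2015.

[8] R. Ehlers. Computing the complete Pareto front. arXiv:1512.05207, 2015.

[9] W. Pettersson and M. Ozlen. Multiobjective integer programming: Synergistic parallel approaches. *INFORMS J. Comput.*, 2020.

[10] M. Alshahrani. On parallel and batch-cutting strategies for norm-minimization-based convex vector optimization. arXiv:2606.05617, 2026.

[11] L. G. Valiant. Parallelism in comparison problems. *SIAM J. Comput.*, 1975.

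[12] R. M. Karp, E. Upfal and A. Wigderson. The complexity of parallel search. *J. Comput. Syst. Sci.*, 1988.

[13] V. Perchet, P. Rigollet, S. Chassang and E. Snowberg. Batched bandit problems. *Ann. Statist.*, 2016.

[14] R. Jiang and C. Ma. Batched nonparametric contextual bandits. Preprint, 2024.

[15] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.

[16] D. Angluin and T. Dohrn. The power of random counterexamples. *ALT*, 2017.

[17] J. L. Bentley, H. T. Kung, M. Schkolnick and C. D. Thompson. On the average number of maxima in a set of vectors and applications. *J. ACM*, 1978.

## A Theoretical results for sampling

### A.1 Supporting lemma

**Lemma A.1.** *Suppose that $M\ge1$ items are unresolved, $q$ are sampled, and $M'$ remain unresolved. With a Pareto oracle,*

$$
\mathbb E M'\le\min\left\{2dk^{d-1}(M/q)^{1/d},\ CH^{d-1}M/q\right\}.
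$$

*With the Chebyshev oracle, $\mathbb EM'\le dCH^{d-2}M/q$.*

*Proof.* Put $\nu=M/q$. Let $x$ be an unresolved point, and let $y$ satisfy either $x\preceq y\in D$ or $x\succeq y\in G\setminus D$. Resolving any point of the box spanned by $x$ and $y$ resolves $x$. Hence all points of this box are unresolved. If they lie in $m$ distinct items, then $x$ survives the round with probability at most $(1-m/M)^q\le e^{-m/\nu}$.

First take $y$ as far from $x$ as possible on its diagonal. The box is a cube with $i$ points per side, and each diagonal has at most two points $x$ with a given $i$. Since $\sum_{i\ge1}e^{-i^d/\nu}\le\int_0^\infty e^{-u^d/\nu}\,du\le\nu^{1/d}$, the first bound follows.

Next take $y$ to be a maximum or a corner. There are at most $C$ choices, and $x$ is determined by $y$ and the side lengths $m_1,\dots,m_d\in[k]$. The second bound follows from

$$
\sum_{m_1,\dots,m_d}e^{-m_1\cdots m_d/\nu}\le\sum_{m_1,\dots,m_{d-1}}\frac{\nu}{m_1\cdots m_{d-1}}\le\nu H^{d-1}.
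$$

Finally, on an unresolved diagonal, either the highest point in $D$ or the lowest point outside $D$ is unresolved. Call it $x$, and again take $y$ to be a maximum or a corner. Some side of the box has length one, since otherwise $x$ would not be highest or lowest. The points of the box therefore lie on distinct diagonals. Restricting the sum to vectors with some $m_j=1$ gives at most $d\nu H^{d-2}$. ∎

### A.2 Proof of Theorem 4.1

In (b) to (d), Algorithm 1 always finds every maximum. It suffices to bound the expected number of calls in its last round. By Markov's inequality, aborting above three times that bound fails with probability at most $1/3$. Let $M_t$ be the number of unresolved items after round $t$.

**(b)** Take $q_t=\lceil q\rceil$ with $q=d\,(k^{d-1}(CH^{d-2})^{T-1})^{1/T}$. Lemma A.1 gives $\mathbb EM_{T-1}\le dk^{d-1}(dCH^{d-2}/q)^{T-1}=q$.

**(c)** Put $\mu_t=\mathbb EM_t/k^d$ and $n=CH^{d-1}$. By Lemma A.1 and Jensen's inequality,

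$$
\mu_t\le\min\left\{2d(\mu_{t-1}/q_t)^{1/d},\ \mu_{t-1}\,n/q_t\right\},\qquad\mu_0=1. \tag{2}
$$

Take $q_t=\lceil q\rceil$ with $q=\Phi_T(k,n)$, and let $s$ attain the minimum in (1). The first bound in (2) gives $\mu_{s-1}\le4d^2q^{1-\sigma_s}$. Using the second bound afterwards gives

$$
\mathbb EM_{T-1}\le4d^2k^dq^{1-\sigma_s}(n/q)^{T-s}=4d^2q.
$$

**(d)** Take $q=k^{d/\sigma_T}=k^{(d-1)/(1-d^{-T})}$ and $q_t=\lceil2^{t-T}q\rceil$. The first $T-1$ rounds use at most $q+T$ calls. Since $\sum_{i\ge1}id^{-i}\le2$, the first bound in (2) gives $\mu_{T-1}\le16d^2q^{1-\sigma_T}$. Hence $\mathbb EM_{T-1}\le16d^2q$.

**(a)** A *column* is one of the $k^{d-1}$ lines of $G$ parallel to the last axis. Let $h_\lambda(z)$ count the points of column $\lambda$ that are $\preceq z$. Let $\eta_\lambda$ be the largest value of $h_\lambda$ on the cells returned in earlier rounds, initially zero. A point $z$ *improves* $\lambda$ if $h_\lambda(z)>\eta_\lambda$, and $\lambda$ is *open* if a point of $D$ improves it. When no column is open, all maxima have been found.

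For each call, assign the priorities $1,\dots,k^{d-1}$ to the columns uniformly at random. Give $z$ the key $(\text{priority of }\lambda,\ h_\lambda(z),\ z)$, where $\lambda$ is the highest-priority column that $z$ improves. If there is none, use $(0,0,z)$. In lexicographic order, keys increase strictly along dominance. The rank of the key of the cell of $v$ is therefore a valid monotone function of $v$.

The call selects a uniformly random open column $\lambda$. Its answer has cell $p(\lambda)$, the lexicographically largest maximiser of $h_\lambda$ in $D$. This is a maximum of $D$ and depends only on $\lambda$. Finding $p$ closes every column with $p(\lambda)=p$.

Suppose that $M\ge1$ columns are open and $m_p$ of them have $p(\lambda)=p$. After $q$ calls, the expected number still open is at most $\sum_pm_pe^{-qm_p/M}\le NM/q$. In every round, use

$$
q=\left\lceil N\left(6k^{d-1}\ln(6N)/N\right)^{1/T}\right\rceil.
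$$

After $T-1$ rounds, the expected number of open columns is at most $k^{d-1}(N/q)^{T-1}\le q/(6\ln(6N))$. With probability at least $5/6$, at most $q/\ln(6N)$ are open. The last round then misses each outstanding $p$ with probability at most $1/(6N)$. The total failure probability is at most $1/3$. ∎

## B Theoretical results for the lower bounds

### B.1 Definitions

Given a non-empty down-closed $D\subseteq G$, consider the one-step MOMDP with one action of reward $z/(k-1)$ for each maximum $z$ of $D$. This reward has cell $z$, so $D$ is the dominated set of the deterministic policies. Since $1/(k-1)>\tau$, a $\tau$-front must contain every action.

Oracles break ties lexicographically. A monotone call thus induces a strict total order on $G$ that extends dominance, and returns the best point of $D$. We identify a threshold $\theta$ with the least $z\in\mathbb Z_{\ge0}^d$ such that $z/(k-1)\succeq\theta$.

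For a box $B\subseteq G$, let $l(B)$ be its lower corner and $u(B)$ its top. A *box tree* is a rooted tree of boxes in which the root has lower corner $0$, children are contained in their parent, and distinct siblings satisfy $l(B)\not\preceq u(B')$. It defines

$$
D=\{z\in G:\ \text{for every box }B\text{ of the tree},\ z\succeq l(B)\implies z\in B\}.
$$

The *floor* of $B$ consists of those $z\in B$ with $z\not\succeq l(B')$ for every child $B'$.

Our trees are drawn from the root downwards in $T$ stages, independently below different boxes. We fix the algorithm's random choices and give it extra information. Once the calls of round $t$ are chosen, we reveal the tree down to stage $t$. We then *expose* some stage-$t$ boxes by revealing their entire subtrees, using a rule that depends only on the calls and the revealed information. A box is *hidden* if neither it nor an ancestor is exposed. The rule is *sound* if no call of round $t$ returns a point of a hidden stage-$t$ box.

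### B.2 Supporting lemmas

**Lemma B.1.** *The set $D$ is down-closed and is the disjoint union of the floors. The top of each leaf is a maximum of $D$, every maximum of $D$ is a maximum of its floor, and $D$ has at most $d$ corners per box.*

*Proof.* The complement of $D$ is the up-set generated by the points $l(B)$ with one coordinate $j$ replaced by $u_j(B)+1$. This gives down-closure and the count of corners.

A point of $D$ lies in the floor of the deepest box containing it. Conversely, let $z$ be in the floor of $B$, and let $B'$ be another box. If $B'$ is an ancestor, it contains $z$. If it is a descendant, then $z\not\succeq l(B')$ by the definition of the floor. Otherwise, the sibling condition gives $z\not\succeq l(B')$. Hence $z\in D$, and $z$ lies in no other floor.

Finally, a point of $D$ that dominates the top of a leaf lies in that leaf, so it equals the top. ∎

**Lemma B.2.** *Under a sound rule, the answers of the first $t$ rounds are determined by the information revealed in them. Given this information, the subtrees below hidden stage-$t$ boxes retain their original, independent distributions. If the algorithm succeeds, no stage-$T$ leaf remains hidden.*

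*Proof.* Each call selects the best admissible point of $D$ in an order fixed by the call. By soundness, deleting the hidden stage-$t$ boxes from $D$ does not change the answers of round $t$. What remains is a union of known floors, which depends on the hidden boxes only through their lower corners. By induction, all calls and exposure decisions depend only on revealed information. This proves the first two claims. The last holds because the top of every leaf must be returned in some round. ∎

### B.3 Proof of Theorem 5.1 and Corollary 5.2

**Layers.** List the $d\log k$ bits of a point of $G$ in decreasing significance, cycling through the coordinates. Fixing a prefix of this list defines a box. The next $\ell$ bits split that box into a grid of $2^\ell$ blocks, with $2^{\lceil\ell/d\rceil}$ blocks along its longest side.

Put $w(\ell)=2^{\ell(d-1)/d}$. An antichain of blocks meets each line parallel to the longest side at most once, so it has at most $w(\ell)$ blocks. The sum of a block's indices takes at most $d\,2^{\lceil\ell/d\rceil}$ values. Hence at least $w(\ell)/(2d)$ blocks share one index sum. Fix such a set and call it the *$\ell$-layer* of the box. It is an antichain.

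**The instance.** Let $\ell_0$ be the largest integer with $w(\ell_0)\le N/(5dT)$, and let $\ell=\lfloor(d\log k-\ell_0)/T\rfloor$. The root is $G$. Its children, the stage-$0$ boxes, are the $n$ blocks of its $\ell_0$-layer.

For $t\in[T]$, each stage-$(t-1)$ box becomes a leaf with probability $p=1/(10T)$. Otherwise it receives one child, chosen uniformly from the $W$ blocks of its $\ell$-layer. This gives $n$ paths, where

$$
n\ge\frac{N}{20d^2T},\qquad W\ge\frac1{4d}\left(\frac{k^{d-1}}N\right)^{1/T}. \tag{3}
$$

The floor of the root has at most $w(\ell_0)$ maxima, and the root contributes no corner. Every other floor has at most $d$ maxima. By Lemma B.1, the size is at most $w(\ell_0)+2d(T+1)n\le5dT\,w(\ell_0)\le N$.

**Exposure.** Consider a call in round $t$. List the hidden stage-$(t-1)$ boxes as $P_1,P_2,\dots$, with tops in decreasing order for this call. Let $B_i^*$ be the block in the layer of $P_i$ with the best top. Expose the child of $P_i$ if none of $P_1,\dots,P_i$ is a leaf and the child equals $B_i^*$.

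This rule is sound. If $P_j$ is a leaf for some $j<i$, then $u(P_j)\in D$ beats every point of $P_i$. If the child of $P_i$ differs from $B_i^*$, then $u(B_i^*)$ lies in the floor of $P_i$ and beats every point of the child.

By Lemma B.2, a call exposes at most $\sum_{i\ge1}(1-p)^i/W\le10T/W$ boxes in expectation. Each path ends before stage $T$ with probability at most $1/10$. On success, every path ends early or contains an exposed box. An algorithm of cost $Q$ therefore satisfies

$$
\frac{2n}3\le\frac n{10}+\frac{10TQ}W.
$$

Thus $Q\ge nW/(20T)$, and (3) proves the theorem.

For the corollary, the upper bound is Theorem 4.1(a). Conversely, if $T\le L$ and the cost is $NL^{O(1)}$, the theorem and $d\le L+1$ give $2^{L/(2T)}\le L^{O(1)}$. ∎

### B.4 Proof of Theorem 5.3 and Corollary 5.4

**The instance.** All boxes are cubes. A *step* divides a cube into equal blocks, indexed from zero, and selects some of them. In each selected block it places a child with the same lower corner and one third of the side. We use two kinds of step.

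- *Branching by $a$* uses $(da+1)^d$ blocks. Draw $h$ uniformly from $[a]$. Select the $a^{d-1}$ blocks with $i_1,\dots,i_{d-1}\in[a]$ and $i_1+\dots+i_d=(d-1)a+h$.
- *Zooming by $b$* uses $(b+1)^d$ blocks and selects one with index uniform in $[b]^d$.

In both cases, the selected blocks have positive indices and a common index sum. A fixed point falls in a child with probability at most $1/a$ or $b^{-d}$, respectively.

The root is the stage-$0$ box. Stage $t$ branches by $a_t$ and then zooms by $b_t$ in every resulting child. It ends with $n_t=(a_1\cdots a_t)^{d-1}$ stage-$t$ boxes. The stage-$T$ boxes are single points, which fixes all side lengths.

**Exposure.** We claim the following for every non-root box $B$.

$(\ast)$ *The constrained oracle returns a point of $B$ only if the threshold lies in $B$.*

Let $B$ have side $m$ and lower corner $l$, and let $z\notin B$ be a threshold below some point of $B$. Then $z_j<l_j$ for some $j$. Define $y_j=l_j-1$ and $y_i=l_i+3m-1$ for $i\ne j$. This is the top of a block with smaller index sum, so it lies in the floor of the parent. It dominates $z$. Its coordinate sum exceeds that of $u(B)$ by $(2d-3)m>0$, which proves $(\ast)$.

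It is therefore sound to expose the stage-$t$ boxes that contain a threshold of round $t$. A threshold lies in at most one hidden stage-$(t-1)$ box. By Lemma B.2, it then falls in a stage-$t$ box with probability at most $1/(a_tb_t^d)$. Such a box contains a fraction $1/n_t$ of the leaves. The expected fraction of leaves that one call newly uncovers is thus at most

$$
\frac1{n_{t-1}(a_tb_t)^d}. \tag{4}
$$

**Parameters.** For reals $\kappa,n\ge1$, put $x=\Phi_T(\kappa,n)$ and $\rho_t=\max\{x/n,\ x^{d^{-t}}\}$. Then $\rho_0=x$ and $\rho_{t-1}^{1/d}\le\rho_t\le\rho_{t-1}$. By (1),

$$
\prod_{t=0}^{T-1}\rho_t=\max_{s\in[T]}x^{\sigma_s}(x/n)^{T-s}=\kappa^d.
$$

Set $\alpha_t=(\rho_{t-1}/\rho_t)^{1/(d-1)}$ and $\beta_t=\rho_{t-1}^{1/d}/\alpha_t$. Both are at least one. Take $a_t=\lceil\alpha_t\rceil$ and $b_t=\lceil\beta_t\rceil$. Then $n_{t-1}\ge x/\rho_{t-1}$ and $(a_tb_t)^d\ge\rho_{t-1}$, so (4) is at most $1/x$. Success requires uncovering all leaves, so the cost is at least $2x/3$.

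The root has side $\prod_t9(da_t+1)(b_t+1)\le(81d)^T\kappa$. There are at most $(2T+1)n_T$ boxes, and $n_T\le2^{(d-1)T}x/\rho_T\le2^{(d-1)T}n$. A zooming floor has $d$ maxima. A branching floor has at most $(da+1)^{d-1}$, which is at most $(d+1)^{d-1}$ per child. The size is therefore at most $A_0^Tn$ for a constant $A_0=A_0(d)\ge1$.

Choose $\kappa=k/(81d)^T$, $n=C/A_0^T$ and $A=2(81d)^dA_0$. The hypothesis ensures $\kappa,n\ge1$. The exponents of $k$ and $n$ in (1) are at most $d$ and $1$, so $2x/3\ge A^{-T}\Phi_T(k,C)$. This proves the theorem.

For the corollary, take $C=k^{d-1}$. The value $x=k^{(d-1)/(1-d^{-T})}$ satisfies $x/C=x^{d^{-T}}$ and $x^{\sigma_T}=k^d$, so it equals $\Phi_T(k,C)$. Theorem 4.1(d) supplies both upper bounds. If $T\le\log_d\log k$, then $A^T=(\log k)^{O(1)}$. A cost of $k^{d-1}(\log k)^{O(1)}$ then forces $d^{-T}\log k=O(\log\log k)$. ∎

### B.5 Proof of Theorem 5.5

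The upper bound is Theorem 4.1(c). For the lower bound, let $k$ be large and let $s$ be the unique minimiser of $e_s(\gamma)$. If $s=T$, the relevant term of (1) does not depend on $n$, and Theorem 5.3 suffices. Assume $s<T$.

**Parameters.** For a small constant $\varepsilon>0$, a *shape* is a vector $\delta\in\mathbb Z^d$ with $\sum_j\delta_j=0$ and $\|\delta\|_\infty\le\varepsilon\log k$. There are $S=\Theta(\log^{d-1}k)$ shapes. For a small constant $c>0$, put $\kappa=ck$, $n=cC\ge1$ and $x=\Phi_T(\kappa,nS)$. Define

$$
\rho_t=x^{d^{-t}}\quad(t<s),\qquad\rho_t=x/(nS)\quad(t\ge s).
$$

The minimum defining $x$ is attained at $s$, so $\prod_{t=0}^{T-1}\rho_t=\kappa^d$.

Write $e=e_s(\gamma)$, so that $x=k^{e+o(1)}$. Comparing the terms $s$ and $s+1$ gives $e(1-d^{-s})>\gamma$. If $s>1$, comparing $s$ and $s-1$ gives $e(1-d^{-(s-1)})<\gamma$. Consequently,

$$
x/\rho_{s-1}\le n,\qquad x^{1-d^{-s}}/n\ge k^{\Omega(1)}, \tag{5}
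$$

where the last exponent does not depend on $\varepsilon$.

**The instance.** Build the stages $t<s$ as in Section B.4, with $a_t=\lceil\rho_{t-1}^{1/d}\rceil$ and $b_t=1$. Begin stage $s$ by branching by $a_s=\lceil(n\rho_{s-1}/x)^{1/(d-1)}\rceil$. By (5), this produces $\Theta(n)$ cubes.

Below each such cube $P$, place a path $B_s\supset\dots\supset B_T$, where $B_t$ belongs to stage $t$ and $B_T$ is a point. Fix their volumes, and that of $P$, to be powers of $2^d$ with

$$
|P|/|B_s|=\Theta(\rho_{s-1}/a_s^d),\qquad|B_{t-1}|/|B_t|=\Theta(\rho_{t-1})\quad(t>s).
$$

By (5), all these ratios are $k^{\Omega(1)}$. For $t<T$, draw a uniform shape $\delta$ and give $B_t$ the sides $2^{\delta_j}|B_t|^{1/d}$. For small enough $\varepsilon$, every side of $B_t$ is at most one eighth of the shortest side of its parent.

If the parent has sides $p_1,\dots,p_d$, draw the offset of $l(B_t)$ within it uniformly from the integer points of $\prod_j[p_j/2,\,3p_j/4)$. This choice is independent of the shape of $B_t$. The root has side $O(\kappa)$ and the size is $O(n)$, so the instance is admissible for small $c$.

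Property $(\ast)$ also holds for $B_t$. Take the top of its parent and lower coordinate $j$ to $l_j(B_t)-1$. This point lies in the parent's floor. Compared with $u(B_t)$, it loses at most $\min_ip_i/8$ in coordinate $j$ and gains more than that in every other coordinate.

**Exposure.** In rounds $t<s$, use the previous rule, for which (4) is at most $1/x$. In a round $t\ge s$, reveal the tree down to stage $t$, except for the shapes of the hidden stage-$t$ boxes. Call a shape *spoiled* for such a box if, with that shape, the box would contain a threshold of this round. Expose the box if its actual shape is spoiled, or if more than half of its possible shapes are. At stage $T$ there is only one possible shape.

The rule is sound by $(\ast)$. As noted in the proof of Lemma B.2, the answers depend on hidden boxes only through their lower corners. That proof therefore applies with one change: given the revealed information, the shape of a hidden box is uniform on its unspoiled shapes. Before stage $T$, there are at least $S/2$ of these. Moreover, given the calls and its lower corner, a box is exposed with at most twice the probability that it contains a threshold.

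In round $s$, a threshold in a hidden stage-$(s-1)$ box falls in a stage-$s$ box with probability at most

$$
\frac1{a_s}\cdot\frac{4^d|B_s|}{|P|}=O\!\left(\frac{a_s^{d-1}}{\rho_{s-1}}\right)=O(n/x).
$$

In a round $t>s$, the cubes $P$ are known and disjoint, so a threshold $z$ concerns at most one hidden path. For $z\in B_t$, we need $z-l(B_{t-1})\in\prod_j[p_j/2,p_j)$, where the $p_j$ are the sides of $B_{t-1}$. These are powers of two, so at most one shape of $B_{t-1}$ qualifies. Hence

$$
\Pr[z\in B_t]\le\frac2S\cdot\frac{4^d|B_t|}{|B_{t-1}|}=O\!\left(\frac1{S\rho_{t-1}}\right)=O(n/x).
$$

Each exposure from round $s$ onwards uncovers one of the $\Theta(n)$ leaves. Every call thus uncovers an expected fraction $O(1/x)$ of the leaves. Success requires all of them, so the cost is $\Omega(x)=\Omega(\Phi_T(k,C\log^{d-1}k))$. ∎

### B.6 Proof of Proposition 3.1

Take $d=3$, repeating the last coordinate for larger $d$. For an arbitrary integer $M\ge1$, consider a one-step MOMDP with rewards $0$ and $y^i=(i/M,\,1-i/M,\,1)$ for $0\le i\le M$. Draw $j$ uniformly from $\{0,\dots,M-1\}$ and add the reward

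$$
x=\left(\frac{j+1/2}M,\ 1-\frac{j+1/2}M,\ \frac14\right).
$$

It is Pareto optimal and has distance at least $1/2$ from every other reward, so it must be returned. Maximising or minimising a single objective, as in IPRO's initialisation, does not find it.

The constrained oracle returns $x$ only if $\theta\preceq x$ and $\theta\not\preceq y^j$. This forces $j/M<\theta_1\le(j+1/2)/M$, which holds for at most one $j$. In all other cases the oracle answers as if $x$ were absent. Thus $Q$ calls find $x$ with probability at most $Q/M$, and success requires $Q\ge2M/3$. ∎
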